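\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear,open={[},close={]}}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Far}{\mathrm{Far}}
\newcommand{\vect}[1]{\boldsymbol{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Hedging, Bluffing, and the Long-Run Equilibrium of\\ Traditional Forecasting Competitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

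\begin{document}
\maketitle

\begin{abstract}
A traditional forecasting competition gives its prize to the highest total quadratic score.
The best forecaster can gain by hedging in such a competition, but what she and her rivals report in equilibrium over many events has remained open.
We answer this question for any fixed number of Bayesian forecasters and any finite, full-support information structure with a unique best forecaster, provided skill is commonly known.
In every equilibrium, her reports converge to her posterior under a different prior: the least surprising one, in relative entropy, under which her rivals catch up with her.
Her most dangerous rivals match her confidence, if necessary by bluffing, so every skill gap rules out long-run truthfulness.
With independent symmetric signals, the top two forecasters both report the average of their log-odds of being right.
These distortions turn out to be good for selection.
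When one rival is the most dangerous, and in particular with two forecasters, the traditional mechanism has the best error exponent of any consistent mechanism, instance by instance.
\end{abstract}

\section{Introduction}

Forecasting tournaments and data science contests are run both to collect predictions and to find out who predicts best.
Most use the mechanism known as Simple Max, which adds up each contestant's scores and rewards the largest total.
Contestants who want to win need not report their beliefs, so an organizer has to ask what their reports mean and how reliable the resulting winner is.

\citet{monroe} showed that a large number of events does not make these questions go away.
In their example, one informed forecaster faces uninformed rivals, and if everyone is close to truthful she gains by \emph{hedging} toward the prior.
Their argument excludes a neighborhood of truthful play without locating an equilibrium.
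They name equilibrium analysis beyond two events as perhaps the most pressing open problem, and note that it is open even in their example.

In this paper we find the long-run equilibrium for general information structures with commonly known skill.
The best forecaster, whom we call the \emph{leader}, loses with exponentially small probability.
Her report matters only when a rival catches up with her, and on that event the signals and outcomes look like a sample from some other distribution, a \emph{pivotal world}.
We prove that in every equilibrium, mixed or asymmetric, her reports converge to her posterior in that world, or in a mixture of such worlds if several rivals threaten her (Theorem~\ref{thm:main}).
We also identify the limiting reports of those rivals and the exact exponent of their win probability.
It follows that truthfulness fails for every skill gap (Corollary~\ref{cor:folklore}).

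The limit can be very simple.
If forecasters see the outcome through independent symmetric noise, the top two meet halfway in log-odds (Theorem~\ref{thm:closed}).
In the example of \citet{monroe}, an informed forecaster who believes $10\%$ reports $25\%$.
Her rivals believe $50\%$, and they \emph{bluff}, reporting $25\%$ or $75\%$ on almost every event.

In that example the wrong forecaster wins with probability about $0.8^m$ after $m$ events, against $0.858^m$ if everyone were truthful.
Our last result puts the equilibrium rate in context.
We compute the best error exponent available to any mechanism that reliably finds the best forecaster, truthful or not, and show that Simple Max attains it whenever a single rival is the most dangerous (Theorem~\ref{thm:optimal}).
This result does not need skill to be known.

\subsection{Related work}

\citet{lichtendahl} showed that competing forecasters extremize on a single event.
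Besides their counterexample, \citet{monroe} give equilibria of small cases with one or two events, and conditions under which two closely matched forecasters are approximately truthful.
Other equilibrium analyses let the number of \emph{forecasters} grow.
\citet{ottaviani} study a continuum of forecasters with private signals, and \citet{position} characterize equilibria when all forecasters share one belief and outnumber the $2^m$ outcome vectors.
A separate line of work replaces Simple Max to improve its incentives \citep{witkowski,frongillo,womac}.
In a one-question cheap-talk game, \citet{horner} find that an uninformed speaker imitates an expert's distribution of messages, much as our uninformed rivals do, although their expert stays truthful.

Several ideas we use come from elsewhere.
Conditioning on being pivotal is familiar from voting \citep{feddersen}.
\citet{bell} study investors who try to beat each other, and \citet{stutzer} studies an investor who maximizes the rate at which her chance of trailing a benchmark decays.
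Pivotal worlds are information projections \citep{csiszar}, and our lower bound for mechanisms adapts a change of measure used in non-strategic selection \citep{kaufmann}.
The new difficulty is to control all equilibria of a game whose players may correlate their reports across events and may deviate on exponentially rare signals.

\section{Model}

There are $n\ge2$ forecasters and $m$ binary events with outcomes $\vect Y=(Y_1,\dots,Y_m)$.
We fix $n$ and let $m\to\infty$.
Logarithms are natural and $\|\cdot\|$ is the Euclidean norm.

\subsection{The Simple Max mechanism}

Forecaster $i$ submits a report $R_{it}\in\R_m$ for each event $t$.
The set $\R_m$ is either $[0,1]$ or a finite grid in $[0,1]$ that comes within $o(1)$ of every point.
Let $\ell(r,y)=(r-y)^2$, and let $L(\vect r)=\|\vect r-\vect Y\|^2$ be the total loss of a report vector.
\emph{Simple Max} selects a forecaster with the smallest loss, breaking ties uniformly.
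Rounding a vector to $\R_m$ changes its loss by $o(m)$.
All deviations below are understood to be rounded, and all comparisons leave room for this error.

\subsection{Bayesian forecasters}

An \emph{information structure} is a strictly positive distribution $P$ of $(X,Y)$ on $\X\times\{0,1\}$, where $X=(X_1,\dots,X_n)$ and $\X=\X_1\times\dots\times\X_n$ is finite.
Signals may be correlated across forecasters.
The pairs $(X_{\cdot t},Y_t)$ are drawn independently from $P$, which the forecasters know, and forecaster $i$ observes $\vect X_i=(X_{i1},\dots,X_{im})$.
Write $p_i(x)=P(Y=1\mid X_i=x)$ and $\theta(x)=P(Y=1\mid X=x)$.

The \emph{skill} of forecaster $i$ is $\tau_i=(\E_P(p_i(X_i)-\frac12)^2)^{1/2}$, so a truthful report has expected loss $\frac14-\tau_i^2$ per event.
We assume $\tau_1>\tau_j$ for all $j\ne1$.
Forecaster 1 is the \emph{leader} and the others are her \emph{rivals}.

Signals can tell a forecaster two things: what to believe about each event, and whether she happens to be unusually well informed overall.
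To describe typical play, we assume that the second is not private.

\begin{condition}[Known skill]\label{cond:known}
At least one of the following holds.
\begin{enumerate}
\item (Symmetry) Each $\X_i=\{0,1\}$, and $P$ is unchanged by flipping $Y$ and all the signals.
\item (Announcement) $P$ is arbitrary, and the histogram of each $\vect X_i$ is announced before reports are made.
\end{enumerate}
\end{condition}

Under symmetry, a forecaster's confidence is the same whatever she sees.
An announcement tells everyone how often she received each signal, but not on which events.
In that case we fix any sequence of histograms converging to the marginals $P_{X_i}$, as the realized ones do almost surely, and let $H$ be the event that they occur.
Without an announcement, $H$ is the sure event.
The game is played under $\PP=P^{\otimes m}(\,\cdot\mid H)$, and we also write $\PP$ and $\E$ for the law extended to reports.

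For any positive distribution $\nu$ on $\X$ with marginals $P_{X_i}$,
\begin{equation}\label{eq:H}
\nu^{\otimes m}(H)=e^{-o(m)}.
\end{equation}
To see this, take signal sequences whose empirical law tends to $\nu$, and change $o(m)$ entries to fit the histograms.
The new empirical law $\nu_m$ still tends to $\nu$, and it occurs with probability at least $(m+1)^{-|\X|}e^{-m\KL(\nu_m\|\nu)}$.

\subsection{Equilibria and approximate truthfulness}

A strategy maps $\vect X_i$ to a random report $\vect R_i$; we extend it arbitrarily to signals excluded by $H$.
Let $U_i$ be forecaster $i$'s win probability.
In an \emph{equilibrium}, no forecaster can raise $U_i$ by changing her strategy.
Equilibria exist on every grid by Nash's theorem, and on $[0,1]$ for $n=2$ and large $m$ (\S~\ref{app:exist}).
An \emph{upset} is a win by a rival, and $u_m=1-U_1$ is its probability.

Following \citet{monroe}, a report is \emph{$\gamma$-$\ell^2$ approximately truthful} if $\|\vect R_i-\vect p_i\|\le\gamma\sqrt m$, where $\vect p_i=(p_i(X_{it}))_t$.
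An announcement moves the exact posteriors away from $\vect p_i$ by only $o(1)$.
Indeed, by exchangeability each posterior is the expected frequency of $Y_t=1$ among events with the same signal, which converges by \eqref{eq:H} and Hoeffding's inequality.

\section{The Long-Run Equilibrium}\label{sec:main}

This section builds up to our main result, Theorem~\ref{thm:main}.
We first define the limit through an optimization problem about a single event.
We then prove two large deviation bounds and apply them to the leader and her rivals in turn.
Condition~\ref{cond:known} is assumed only where stated.

\subsection{Pivotal worlds}

For a rival $j$, a \emph{$j$-world} is a distribution $Q$ of $(X,Y,B)$ on $\X\times\{0,1\}\times[0,1]$, where $B$ stands for his report.
When Condition~\ref{cond:known} holds, we also require $Q_{X_i}=P_{X_i}$ for all $i$.
A \emph{rule} for the leader is a map $a:\X_1\to[0,1]$.
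The \emph{cost} of $Q$ and its \emph{margin} against $a$ are
\[
J_j(Q)=\KL\bigl(Q\,\|\,P\otimes Q_{B|X_j}\bigr),\qquad
M(a,Q)=\E_Q\bigl[\ell(a(X_1),Y)-\ell(B,Y)\bigr].
\]
The cost measures the luck needed for the data to look like $Q$, given that $j$ can base $B$ only on $X_j$.
It is convex and bounded (\S~\ref{app:worlds}).
The \emph{null world} $Q^0$, in which $(X,Y)\sim P$ and $B=\frac12$, has cost zero.

\begin{definition}[Pivotal world]\label{def:pivotal}
Let
\[
I_j(a)=\min\{J_j(Q):M(a,Q)\ge0\},\qquad I^*=\max_a\min_{j\ne1}I_j(a),
\]
and let $a^*$ attain the maximum.
Rival $j$ is a \emph{contender} if $I_j(a^*)=I^*$.
His \emph{pivotal worlds} are then the minimizers defining $I_j(a^*)$.
\end{definition}

The next two lemmas say that both $a^*$ and $B$ are honest forecasts about pivotal worlds.
They follow from convex duality and are proved in \S~\ref{app:worlds}.

\begin{lemma}\label{lem:leader-world}
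We have $I^*>0$, and $a^*$ is unique and not constant.
There is a mixture $\bar Q=\sum_jw_jQ_j$ of pivotal worlds $Q_j$ of contenders $j$ such that $M(a,\bar Q)\ge0$ for all $a$, and
\[
a^*(x)=\bar Q(Y=1\mid X_1=x).
\]
\end{lemma}

\begin{lemma}\label{lem:rival-world}
For each rival $j$ there are $\lambda_j>0$ and $F_j(x)=\sum_if_{ji}(x_i)$, with $F_j$ constant unless histograms are announced, such that the function
\[
z_j(x,b)=\E_P\bigl[e^{\lambda_j(\ell(a^*(X_1),Y)-\ell(b,Y))+F_j(X)}\bigm|X_j=x\bigr]
\]
satisfies $\E_P\max_{b\in[0,1]}z_j(X_j,b)=1$, while $\E_PF_j(X)=I_j(a^*)$.
For any such $\lambda_j$ and $F_j$:
\begin{enumerate}
\item The set $\B_j(x)=\argmax_bz_j(x,b)$ is a single point or a pair $\{b,1-b\}$.
\item In every pivotal $j$-world $Q$, the law $Q_{XY}$ is strictly positive, $M(a^*,Q)=0$, and almost surely $B\in\B_j(X_j)$ and $B=Q(Y=1\mid X_j,B)$.
\end{enumerate}
\end{lemma}

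A pair $\{b,1-b\}$ is a bluff: the rival commits to a level of confidence and may take either side.
We fix multipliers as in Lemma~\ref{lem:rival-world} and set
\[
\psi_j(x,b)=\log\max_{b'}z_j(x,b')-\log z_j(x,b).
\]
This function is continuous and nonnegative, and it vanishes exactly when $b\in\B_j(x)$.
Let $T_j(\cdot\mid x,b)$ be the law of $(X,Y)$ obtained by reweighting $P(\cdot\mid X_j=x)$ by the exponential in $z_j(x,b)$.

\subsection{Large deviations}

Let $A_t=a^*(X_{1t})$.
For a rival $j$ playing any strategy with values in $[0,1]^m$, define
\[
D_j=L(\vect A)-L(\vect R_j),\qquad
\Psi_j=\sum_t\psi_j(X_{jt},R_{jt}),\qquad
N_j=\sum_t(R_{jt}-A_t)(Y_t-\theta(X_{\cdot t})).
\]
Here $D_j$ is his lead over $\vect A$, and $2N_j$ is the part of that lead due to noise in the outcomes.

\begin{lemma}\label{lem:upper}
There is $\eta>0$ such that, uniformly over rivals $j$ and their strategies,
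\begin{align}
\E\,e^{\lambda_jD_j+\Psi_j}&\le e^{-mI_j(a^*)+o(m)},\label{eq:mgf}\\
\E\bigl[e^{\lambda_jD_j}\mathbf 1\{N_j\le\eta m\}\bigr]&\le e^{-m(I_j(a^*)+\eta^2/2)+o(m)}.\label{eq:noise}
\end{align}
\end{lemma}

\begin{proof}
We first work without conditioning on $H$.
Given $(\vect X_j,\vect R_j)$ the events are independent, so $W=\exp(\lambda_jD_j+\Psi_j+\sum_tF_j(X_{\cdot t}))$ has conditional mean $\prod_t\max_bz_j(X_{jt},b)$.
Hence $W$ has mean 1.
On $H$ we have $\sum_tF_j(X_{\cdot t})=mI_j(a^*)+o(m)$, and conditioning on $H$ costs a factor $e^{o(m)}$ by \eqref{eq:H}.
This gives \eqref{eq:mgf}.

Now reweight the unconditioned law by $W$.
Given $(\vect X_j,\vect R_j)$, the events become independent with laws $T_j(\cdot\mid X_{jt},R_{jt})$.
Under $T_j(\cdot\mid x,b)$, the odds of $Y=1$ given $X$ are the true odds multiplied by $e^{2\lambda_j(b-a^*(X_1))}$.
So $(b-a^*(X_1))(Y-\theta(X))$ has nonnegative mean given $X$, and positive mean when $a^*(X_1)\ne b$.
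The latter has positive probability, because $a^*$ is not constant and $P$ is positive.
By continuity in $b$, the overall mean is at least some $2\eta>0$ for all $j,x,b$.
By Hoeffding's inequality, the reweighted probability of $N_j\le\eta m$ is at most $e^{-\eta^2m/2}$.
Conditioning on $H$ as before and using $\Psi_j\ge0$ gives \eqref{eq:noise}.
\end{proof}

The leader can always report $\vect A$.
By \eqref{eq:mgf} and a union bound, every equilibrium therefore has
\begin{equation}\label{eq:upset}
u_m\le e^{-mI^*+o(m)}.
\end{equation}
We call an event \emph{negligible} if its probability under $\PP$ is at most $e^{-m(I^*+\zeta)}$ for some $\zeta>0$ and all large $m$.

For lower bounds, fix a strategy profile and a finitely supported $j$-world $Q$ with $Q_{XY}$ positive.
Extend $\PP$ by letting $j$ privately draw $B_t\sim Q(\cdot\mid X_{jt})$, independently for each $t$.
Reporting $\vect B$ is then a possible deviation for him.
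Let $\QQ$ be the law under which the triples $(X_{\cdot t},Y_t,B_t)$ follow $Q^{\otimes m}(\,\cdot\mid H)$.
Under both laws, each $\vect R_i$ is generated from $\vect X_i$ by the given strategy.

\begin{lemma}\label{lem:lower}
\begin{enumerate}
\item Events that are exponentially unlikely under $Q^{\otimes m}$ remain so under $\QQ$.
\item Along any subsequence on which $\QQ(E_m)$ is bounded away from zero, $\PP(E_m)\ge e^{-mJ_j(Q)-o(m)}$.
\item Under Condition~\ref{cond:known}, each pair $(\vect X_i,\vect R_i)$ has the same law under $\PP$ and $\QQ$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from \eqref{eq:H}.
Also by \eqref{eq:H},
\[
\log\frac{d\QQ}{d\PP}=\sum_t\log\frac{Q(X_{\cdot t},Y_t,B_t)}{P(X_{\cdot t},Y_t)\,Q(B_t\mid X_{jt})}+o(m).
\]
For any $\delta>0$, Hoeffding's inequality and part 1 bound this by $m(J_j(Q)+\delta)$ with $\QQ$-probability tending to 1.
Thus $\PP(E_m)\ge e^{-m(J_j(Q)+\delta)}(\QQ(E_m)-o(1))$, proving part 2.
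For part 3, with an announcement $\vect X_i$ is uniform on the sequences with the announced histogram under both laws.
Without one, it is i.i.d.\ from $P_{X_i}=Q_{X_i}$ under both.
\end{proof}

\subsection{The leader}

For the rest of this section, fix any sequence of equilibria, and let $\Far_\epsilon$ be the event $\|\vect R_1-\vect A\|^2\ge\epsilon m$.
A leader who is often far from $\vect A$ offers some rival a cheaper way to win.

\begin{lemma}\label{lem:leader}
Under Condition~\ref{cond:known}, $\PP(\Far_\epsilon)\to0$ for every $\epsilon\in(0,1)$.
\end{lemma}

\begin{proof}
Any deviation $\vect B$ of a rival $j$ satisfies
\begin{equation}\label{eq:two}
\PP\bigl(L(\vect B)<L(\vect R_1)\bigr)\le2u_m.
\end{equation}
Indeed, on this event either $\vect B$ strictly beats every other forecaster, which has probability at most $U_j\le u_m$ in equilibrium, or another rival strictly beats the leader, which has probability at most $u_m$.

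Suppose that $\PP(\Far_\epsilon)$ is bounded away from zero along a subsequence.
For a world $Q$, let
\[
g(Q)=\sum_t(R_{1t}-A_t)\bigl(R_{1t}+A_t-2Q(Y=1\mid X_1=X_{1t})\bigr).
\]
This is the mean of $L(\vect R_1)-L(\vect A)$ given $(\vect X_1,\vect R_1)$ under $Q^{\otimes m}$.
It lies in $[-m,m]$, and it is affine in $Q$ because $Q_{X_1}$ is fixed.
Lemma~\ref{lem:leader-world} gives $\sum_jw_jg(Q_j)=\|\vect R_1-\vect A\|^2$.
So for some $j$, the probability of $g(Q_j)\ge\epsilon m$ is bounded away from zero along a further subsequence.

Let $\delta=\epsilon/4$ and $Q=(1-\delta)Q_j+\delta Q^0$.
Then $J_j(Q)\le(1-\delta)I^*$, $M(a^*,Q)\ge-\delta$, and $g(Q)\ge g(Q_j)-2\delta m$.
By Hoeffding's inequality and Lemma~\ref{lem:lower}(1),
\[
L(\vect R_1)-L(\vect B)=g(Q)+mM(a^*,Q)+o(m)\quad\text{in $\QQ$-probability}.
\]
By Lemma~\ref{lem:lower}(3), the left side exceeds $\epsilon m/5$ with $\QQ$-probability bounded away from zero.
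Lemma~\ref{lem:lower}(2) and \eqref{eq:two} now give $2u_m\ge e^{-m(1-\delta)I^*-o(m)}$, contradicting \eqref{eq:upset}.
\end{proof}

Lemma~\ref{lem:leader} does not yet tell us what the rivals do.
Their payoffs are exponentially small, so they might earn all of them on the rare occasions when the leader is far from $\vect A$.
The next lemma excludes this.

\begin{lemma}\label{lem:far}
For every $\epsilon\in(0,1)$, an upset on $\Far_\epsilon$ is negligible.
\end{lemma}

\begin{proof}
Fix $\kappa\in(0,\frac12]$ with $2\kappa\lambda_j<\eta^2/2$ for all $j$.
Let the leader deviate on $\Far_\epsilon$, and only there, to $\vect R'=\kappa\vect R_1+(1-\kappa)\vect A$.
This cannot help her, so it suffices to show that losing with $\vect R'$ on $\Far_\epsilon$ is negligible.
With $G_j=L(\vect R_1)-L(\vect R_j)\le m$, we have
\[
L(\vect R')-L(\vect R_j)=\kappa G_j+(1-\kappa)D_j-\kappa(1-\kappa)\|\vect R_1-\vect A\|^2.
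\]
For large $m$, losing to $j$ on $\Far_\epsilon$ thus requires $\kappa G_j+(1-\kappa)D_j\ge\kappa\epsilon m/3$.
This forces $D_j\ge-2\kappa m$, and either $D_j\ge\kappa\epsilon m/6$ or $G_j\ge\epsilon m/6$.
So one of the following occurs:
\[
\{D_j\ge\kappa\epsilon m/6\},\qquad
\{D_j\ge-2\kappa m,\ N_j\le\eta m\},\qquad
E=\{G_j\ge\epsilon m/6,\ N_j>\eta m\}.
\]
The first is negligible by \eqref{eq:mgf}, and the second by \eqref{eq:noise} and the choice of $\kappa$.

For the third, condition on all signals and reports.
The outcomes then follow a product measure $\mu$ with means $\theta(X_{\cdot t})$, and $\mu(E)\le e^{-\eta^2m/2}$ by Hoeffding's inequality.
Fix an integer $k>12/\epsilon$ and split the events into $k$ blocks of size at most $\lceil m/k\rceil$.
Let $E_s$ be the set of outcome vectors that agree with some member of $E$ outside block $s$.
Changing one outcome changes $G_j$ by at most 2, so $G_j>0$ on every $E_s$ for large $m$.
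The Loomis--Whitney inequality for product probability measures \citep{finner} states that $\mu(E)^{k-1}\le\prod_s\mu(E_s)$.
Therefore
\[
\mu(E)\le\mu(E)^{1/k}\,\mu(G_j>0)\le e^{-\eta^2m/(2k)}\,\mu(G_j>0).
\]
Since $G_j>0$ implies an upset, averaging gives $\PP(E)\le e^{-\eta^2m/(2k)}u_m$.
By \eqref{eq:upset}, $E$ is negligible.
\end{proof}

\subsection{The rivals}

We now show that reports far from $\B_j$ win negligibly often, whereas a contender can always do better than that.

\begin{lemma}\label{lem:rival-upper}
If $s\ge0$ and $I_j(a^*)+s>I^*$, then the event $\{j\text{ wins},\ \Psi_j\ge sm\}$ is negligible.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:far} we may discard $\Far_\epsilon$.
Outside it, $|L(\vect R_1)-L(\vect A)|\le2\sqrt m\,\|\vect R_1-\vect A\|\le2\sqrt\epsilon\,m$, so a win by $j$ requires $D_j\ge-2\sqrt\epsilon\,m$.
By \eqref{eq:mgf}, this and $\Psi_j\ge sm$ have joint probability at most $\exp(-m(I_j(a^*)+s-2\lambda_j\sqrt\epsilon)+o(m))$.
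Take $\epsilon$ small.
\end{proof}

\begin{lemma}\label{lem:rival-lower}
Suppose Condition~\ref{cond:known} holds and $j$ is a contender.
Let $S_m$ be events determined by $(\vect X_j,\vect R_j)$.
Along any subsequence on which $\PP(S_m)$ is bounded away from zero, $\PP(S_m,\ j\text{ wins})\ge e^{-mI^*-o(m)}$.
\end{lemma}

\begin{proof}
Let $Q$ be pivotal for $j$.
Let $Q'$ have the same law of $(X,Y)$ but $B=Y$, and put $Q^\delta=(1-\delta)Q+\delta Q'$.
This world has cost at most $I^*+O(\delta)$ and margin $\delta v$ against $a^*$, where $v=\E_Q\ell(a^*(X_1),Y)>0$.
The associated laws $\QQ$ and $\QQ^\delta$ agree on all signals, outcomes and equilibrium reports.

For each rival $k$, the event $D_k\ge\delta vm/2$ is negligible by \eqref{eq:mgf}.
Since $Q$ has cost $I^*$, Lemma~\ref{lem:lower}(2) shows that its $\QQ$-probability tends to zero.
Also $L(\vect R_1)-L(\vect A)=o(m)$ in $\QQ$-probability, by Lemmas~\ref{lem:leader} and~\ref{lem:lower}(3).
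Both facts carry over to $\QQ^\delta$, under which $L(\vect A)-L(\vect B)=\delta vm+o(m)$ in probability.
So with $\QQ^\delta$-probability tending to 1, $\vect B$ beats every other forecaster by at least $\delta vm/3$.

Let $j$ deviate by reporting $\vect B$ on $S_m$ only.
Since $\QQ^\delta(S_m)=\PP(S_m)$, Lemma~\ref{lem:lower}(2) shows that he then wins on $S_m$ with probability at least $e^{-m(I^*+O(\delta))-o(m)}$.
His equilibrium strategy does at least as well, and $\delta$ is arbitrary.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose Condition~\ref{cond:known} holds.
In every sequence of equilibria of Simple Max:
\begin{enumerate}
\item The leader's reports satisfy $\frac1m\sum_t(R_{1t}-a^*(X_{1t}))^2\to0$ in probability.
\item Each contender's reports satisfy $\frac1m\sum_t\dist(R_{jt},\B_j(X_{jt}))^2\to0$ in probability.
\item Each contender wins with probability $e^{-mI^*+o(m)}$, and a win by any other rival is negligible.
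\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is Lemma~\ref{lem:leader}.
Part 3 follows from \eqref{eq:upset}, Lemma~\ref{lem:rival-lower} for the sure event, and Lemma~\ref{lem:rival-upper} with $s=0$.
For part 2, let $s>0$ and $S_m=\{\Psi_j\ge sm\}$.
Lemmas~\ref{lem:rival-upper} and~\ref{lem:rival-lower} contradict each other unless $\PP(S_m)\to0$.
So $\Psi_j/m\to0$ in probability.
By compactness, for every $\epsilon>0$ there is $K$ with $\dist(b,\B_j(x))^2\le\epsilon+K\psi_j(x,b)$ for all $x$ and $b$.
\end{proof}

Let $\vect c=(\frac12,\dots,\frac12)$, and call $\|\vect R_i-\vect c\|/\sqrt m$ the \emph{confidence} of a report.
Under truthful reporting it converges to the skill $\tau_i$.
In equilibrium, the leader's advantage disappears from it.

\begin{corollary}\label{cor:folklore}
Under Condition~\ref{cond:known}, the confidences of the leader and the contenders converge in probability to constants $s_i$ with $s_1^2=\sum_jw_js_j^2$.
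Consequently there is a contender $j$ such that, for every $\gamma<(\tau_1-\tau_j)/2$, the probability that $\vect R_1$ and $\vect R_j$ are both $\gamma$-$\ell^2$ approximately truthful tends to zero.
\end{corollary}

\begin{proof}
The points of $\B_j(x)$ are equidistant from $\frac12$, and worlds have the same signal marginals as $P$.
So Theorem~\ref{thm:main} gives convergence, with $s_1^2=\E_{\bar Q}(a^*(X_1)-\frac12)^2$ and $s_j^2=\E_{Q_j}(B-\frac12)^2$.
A forecast $Z$ with $\E[Y\mid Z]=Z$ has expected loss $\frac14-\E(Z-\frac12)^2$.
By Lemmas~\ref{lem:leader-world} and~\ref{lem:rival-world}, then, $0=M(a^*,\bar Q)=\sum_jw_js_j^2-s_1^2$.
Choose $j$ with $s_j\ge s_1$.
By the triangle inequality, in probability,
\[
\frac{\|\vect R_1-\vect p_1\|+\|\vect R_j-\vect p_j\|}{\sqrt m}\ge(\tau_1-s_1)+(s_j-\tau_j)-o(1)\ge\tau_1-\tau_j-o(1).\qedhere
\]
\end{proof}

\section{Hedging and Bluffing in Closed Form}\label{sec:closed}

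Suppose now that $Y$ is a fair coin and that each $X_i$ is a copy of $Y$, flipped independently with probability $\rho_i$, where $0<\rho_1<\rho_2\le\dots\le\rho_n\le\frac12$.
This structure is symmetric, so no announcement is needed.
On seeing signal 0, forecaster $i$ believes $\rho_i$.
With $\logit r=\log\frac r{1-r}$, define $q$ by
\[
\logit q=\tfrac12(\logit\rho_1+\logit\rho_2).
\]

\begin{theorem}\label{thm:closed}
In this setting, $a^*(0)=q$, $a^*(1)=1-q$, and
\[
e^{-I^*}=\Bigl(\sqrt{\rho_1\rho_2}+\sqrt{(1-\rho_1)(1-\rho_2)}\Bigr)^2.
\]
The contenders are the rivals with $\rho_j=\rho_2$.
Theorem~\ref{thm:main} holds with $\B_j(x)=\{a^*(x)\}$ if $\rho_2<\frac12$, and with $\B_j(x)=\{q,1-q\}$ if $\rho_2=\frac12$.
\end{theorem}

\begin{proof}
Let $a$ and $I$ be the claimed values of $a^*$ and $I^*$.
Set
\[
h_i=-\tfrac12\logit\rho_i,\qquad h=\tfrac12(h_1+h_2),\qquad s^*=\tfrac12\tanh h=\tfrac12-q,\qquad\lambda=\frac{h_1-h_2}{2s^*}.
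\]
Then $h_1-\lambda s^*=h=h_2+\lambda s^*$ and $e^{-I}=\cosh^2h/(\cosh h_1\cosh h_2)$.
Let $\xi_i=1$ if $X_i=Y$ and $\xi_i=-1$ otherwise, so that $P(\xi_i)=e^{h_i\xi_i}/(2\cosh h_i)$.
A report giving probability $\frac12+s$ to the outcome $X_i$ has loss $\frac14+s^2-s\xi_i$.
For such a report $b$ by rival $j$, the independence of $\xi_1$, $\xi_j$ and $X_j$ gives
\[
\E_P\bigl[e^{\lambda(\ell(a(X_1),Y)-\ell(b,Y))}\bigm|X_j\bigr]
=e^{\lambda((s^*)^2-s^2)}\,\frac{\cosh h}{\cosh h_1}\,\frac{\cosh(h_j+\lambda s)}{\cosh h_j}=:\varphi_j(s).
\]
The point $s^*>0$ solves $2s=\tanh(h_2+\lambda s)$.
By Lemma~\ref{lem:cw} in \S~\ref{app:worlds}, $\varphi_2$ is maximized exactly at $s^*$ if $h_2>0$, and exactly at $\pm s^*$ if $h_2=0$.
Its maximum is $e^{-I}$.
The last factor of $\varphi_j$ equals $\cosh\lambda s+\tanh h_j\sinh\lambda s$.
So if $h_j<h_2$, then $\varphi_j(s)<\varphi_2(|s|)$ for $s\ne0$, and $\varphi_j(0)=\varphi_2(0)<e^{-I}$.
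Thus $\max\varphi_j<e^{-I}$.

The inequality $\KL(Q\|Q')\ge\E_Qf-\log\E_{Q'}e^f$ gives $J_j(Q)\ge\lambda M(a,Q)-\log\max\varphi_j$.
Hence $I_j(a)\ge I$ for all $j$, strictly when $\rho_j>\rho_2$.

Conversely, take the 2-world in which $\rho_1$ and $\rho_2$ are both replaced by $q$, and $B=a(X_2)$.
The two forecasters are equally skilled in this world and $B$ is truthful, so its margin against every rule is nonnegative.
Its cost is
\[
\sum_{i=1,2}\Bigl((h-h_i)\tanh h+\log\frac{\cosh h_i}{\cosh h}\Bigr)=I.
\]
Therefore $\max_{a'}I_2(a')=I$, which gives $I^*=I$ and $a^*=a$.
For a contender, $\lambda_j=\lambda$ and $F_j\equiv I$ meet the requirements of Lemma~\ref{lem:rival-world} and yield the stated sets $\B_j$.
\end{proof}

So the leader hedges and the runner-up extremizes, by equal amounts in log-odds.
The example of \citet{monroe} is the case $\rho_1=p$ and $\rho_2=\dots=\rho_n=\frac12$, since a signal that is pure noise serves only as a randomizing device.

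\begin{corollary}\label{cor:example}
In that example, for every $p\in(0,\frac12)$, every $n\ge2$ and every sequence of equilibria, the following holds in the sense of Theorem~\ref{thm:main}.
The informed forecaster reports
\[
q=\frac{\sqrt p}{\sqrt p+\sqrt{1-p}}
\]
when she believes $p$, and $1-q$ when she believes $1-p$.
Each uninformed forecaster reports in $\{q,1-q\}$ and wins with probability $\bigl(\frac12+\sqrt{p(1-p)}\bigr)^{m+o(m)}$.
\end{corollary}

For $p=0.1$ we get $q=0.25$ and $u_m=0.8^{m+o(m)}$.
If all forecasters were truthful, an upset would occur once more than $30\%$ of the leader's signals were wrong.
That event has exponent $0.3\log3+0.7\log\frac79\approx0.154$, against $-\log0.8\approx0.223$ in equilibrium.
Truthful forecasters would asymptotically need $45\%$ more events for the same reliability.

\section{Achieving Optimal Selection}\label{sec:optimal}

We now compare Simple Max with other mechanisms, without assuming Condition~\ref{cond:known}.
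A \emph{mechanism} specifies, for each $m$, a set of messages and a lottery over winners for each message profile and outcome vector.
It does not depend on $P$.
Whether histograms are announced is held fixed throughout.

\begin{definition}[Consistent]
A mechanism is \emph{consistent} if, for every information structure with a unique most skilled forecaster (of any index) and every sequence of announcements, that forecaster has strategies that win with probability tending to 1, uniformly over the strategies of the others.
\end{definition}

For $n=2$ the game is constant-sum, so it suffices that she wins with probability tending to 1 in some sequence of equilibria.
Simple Max is consistent by Lemma~\ref{lem:upper}.
The benchmark for all consistent mechanisms comes from exchanging the order of optimization in Definition~\ref{def:pivotal}:
\[
\bar I=\min_{j\ne1}\max_aI_j(a)\ \ge\ I^*.
\]

\begin{theorem}\label{thm:optimal}
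\begin{enumerate}
\item For every $P$, every sequence of equilibria of every consistent mechanism has $u_m\ge e^{-m\bar I-o(m)}$.
\item There is a consistent mechanism whose equilibria attain this bound for every $P$.
\item If there is only one contender, as when $n=2$, or if $P$ is as in \S~\ref{sec:closed}, then $I^*=\bar I$, and every sequence of equilibria of Simple Max attains the bound.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:leader-world}--\ref{lem:upper} hold, with the same proofs, when the minimum in Definition~\ref{def:pivotal} is restricted to one rival.

\emph{Part 1.}
We find a cheap world in which a rival is the best forecaster, and let him play as if it were real.
Let $j$ attain the minimum in $\bar I$.
The restricted lemmas give a finitely supported $j$-world $Q$ of cost $\bar I$, with $Q_{XY}$ positive and $M(a,Q)\ge0$ for all $a$.
Let $Q'$ have the same law of $(X,Y)$, with $B=Y$ except that, with a small fixed probability, $B$ is uniform on $\{0,1\}\cup\operatorname{supp}Q_B$.
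Since $\min_a\E_Q\ell(a(X_1),Y)>0$, we can make $M(a,Q')>0$ for all $a$.
View $Q^\delta=(1-\delta)Q+\delta Q'$ as an information structure in which $j$'s signal is $(X_j,B)$.
It is strictly positive, and in it $j$ is strictly more skilled than forecaster 1.

No third forecaster $k$ is more skilled than forecaster 1 under $Q^\delta_{XY}=Q_{XY}$.
Otherwise, adjoining $B=Q(Y=1\mid X_k)$ to $Q_{XY}$ would give a $k$-world of cost $\KL(Q_{XY}\|P)\le\bar I$ whose margin is positive, uniformly in $a$.
Mixing in a little of $Q^0$ would then give $\max_aI_k(a)<\bar I$.

So $j$ is the unique most skilled forecaster in $Q^\delta$.
By consistency, he has a strategy depending on $(\vect X_j,\vect B)$ that wins with $\QQ^\delta$-probability tending to 1 against the others' equilibrium strategies.
(With announcements, he uses the strategy for the realized histogram of $(X_j,B)$, which converges in $\QQ^\delta$-probability.)
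He can use this strategy under $P$ by drawing $\vect B$ himself.
Lemma~\ref{lem:lower}(2), with messages in place of reports, gives $u_m\ge U_j\ge e^{-m(\bar I+O(\delta))-o(m)}$.
Let $\delta\to0$.

\emph{Part 2.}
Ask each forecaster to mark each event with one of $K=\lceil\sqrt m\rceil$ labels.
Replace each label by the frequency of $Y_t=1$ among the events to which that forecaster gave it, and select the smallest loss.
If the leader uses her signals as labels, her loss is at most that of every rule $a$ at once.
The loss of rival $j$ comes from one of at most $(m+1)^{2K}=e^{o(m)}$ assignments of fractions to labels.
Each fixed assignment turns his strategy into one covered by the restricted Lemma~\ref{lem:upper}.
By a union bound, he ties or beats the leader with probability at most $\exp(-m\max_aI_j(a)+o(m))$.
This proves consistency and the matching upper bound.

\emph{Part 3.}
If $j$ is the only contender, then $\bar Q=Q_j$ in Lemma~\ref{lem:leader-world}, so $I_j(a)\le I^*$ for all $a$.
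In the setting of \S~\ref{sec:closed}, we proved the same for $j=2$.
Thus $\bar I=I^*$, and \eqref{eq:upset} matches part 1.
\end{proof}

Even when skill is private, we can now describe the reports that decide an upset.
If $I^*=\bar I$, then $u_m=e^{-mI^*+o(m)}$.
By Lemmas~\ref{lem:far} and~\ref{lem:rival-upper}, conditional on an upset, the winner is a contender with probability tending to 1, and both his reports and the leader's converge as in Theorem~\ref{thm:main}.

\section{Discussion}

Over many events, the forecasters who matter under Simple Max give honest forecasts about a world in which the competition is tied.
This single principle accounts for hedging, extremizing and bluffing, and it determines how often the wrong forecaster wins.

\paragraph{Implications for practice.}
An organizer who wants to use the predictions should expect a bias that more events will not remove, and should not infer skill from confidence (Corollary~\ref{cor:folklore}).
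The bias is systematic, however, and can sometimes be undone.
In Corollary~\ref{cor:example}, doubling the winner's log-odds recovers her beliefs without any knowledge of $p$.

\paragraph{Robustness of forecaster selection.}
An organizer who only wants the right winner has less reason for concern.
In the cases covered by Theorem~\ref{thm:optimal}(3), no consistent mechanism improves the error exponent.
The proof suggests why.
An optimal mechanism recalibrates everyone's forecasts in hindsight, and a hedging leader applies in advance the recalibration she would need in an upset.
Simple Max can fall short only when different rivals call for different recalibrations.

\paragraph{Future work.}
Theorem~\ref{thm:main} does not describe the reports of rivals who are not contenders, or how often a bluffer takes each side.
We have not determined typical play when skill is private, or shown that equilibria exist for $n\ge3$ when reports range over all of $[0,1]$ rather than an arbitrarily fine grid.
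It would also be useful to have convergence rates, and to treat other scoring rules and fields of rivals that grow with $m$.

\appendix

\section{Proofs omitted from Section~\ref{sec:main}}\label{app:worlds}

We begin with a standard fact about the mean-field equation of the Curie--Weiss model.

\begin{lemma}\label{lem:cw}
Let $\lambda>0$ and $h\ge0$.
Every maximizer of $\varphi(s)=e^{-\lambda s^2}\cosh(h+\lambda s)$ over $\mathbb R$ solves $2s=\tanh(h+\lambda s)$, and so lies in $(-\frac12,\frac12)$.
This equation has at most one positive root.
If $h>0$, that root is the unique maximizer.
If $h=0$, the maximizers are that root and its negative when it exists, and $0$ otherwise.
\end{lemma}

\begin{proof}
The function vanishes at infinity, and $(\log\varphi)'(s)=\lambda(\tanh(h+\lambda s)-2s)$.
This derivative is strictly concave on $[0,\infty)$ and nonnegative at 0.
So it has at most one positive root, and is positive between 0 and that root.
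If $h>0$, it is positive at 0, and $\varphi(s)>\varphi(-s)$ for $s>0$.
If $h=0$, then $\varphi$ is even.
\end{proof}

\begin{proof}[Proof of Lemmas~\ref{lem:leader-world} and~\ref{lem:rival-world}]
\emph{Attainment.}
The worlds form a convex, weakly compact set.
By the chain rule,
\begin{equation}\label{eq:chain}
J_j(Q)=\KL(Q_{X_j}\|P_{X_j})+\KL\bigl(Q\,\|\,Q_{X_jB}\otimes P_{XY|X_j}\bigr).
\end{equation}
All arguments here are continuous affine functions of $Q$, so $J_j$ is convex and lower semicontinuous.
It is at most $\log(1/\min P)$.
For any signal marginals, making $Y$ an independent fair coin and setting $B=Y$ gives margin at least $\frac14$ against every rule.
Hence $I_j(a)$ is finite and attained.
Changing each value of $a$ by at most $\delta$ changes margins by at most $2\delta$, which can be repaired by mixing in the world just described with weight $8\delta$.
So $I_j$ is continuous, and a maximizer $a^*$ exists.

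In a world of cost zero, $(X,Y)\sim P$ and $B$ is a randomized function of $X_j$, so $M(p_1,Q)\le\tau_j^2-\tau_1^2<0$.
Thus $I^*\ge\min_jI_j(p_1)>0$.
A constant rule can be copied at cost zero, so $a^*$ is not constant.
For now, let $a^*$ be any maximizer.

\emph{Multipliers.}
Fix $j$.
Under Condition~\ref{cond:known}, let $V(\nu,s)$ be the least cost of a distribution $Q$ with signal marginals $\nu=(\nu_i)_i$ and $M(a^*,Q)\ge s$.
This function is convex, nondecreasing in $s$, and finite for $s\le\frac14$.
It therefore has a subgradient at the relative interior point $((P_{X_i})_i,0)$.
Absorbing constants, we obtain $\lambda_j\ge0$ and $F_j=\sum_if_{ji}$ with $\E_PF_j=I_j(a^*)$ such that
\begin{equation}\label{eq:dual}
J_j(Q)-\lambda_jM(a^*,Q)-\E_QF_j\ge0
\end{equation}
for all distributions $Q$, whatever their marginals.
Without Condition~\ref{cond:known}, the same argument with $\nu$ omitted gives \eqref{eq:dual} with $F_j\equiv I_j(a^*)$.
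Taking $Q=Q^0$ shows that $\lambda_j>0$.

Let $Z=\E_P\max_bz_j(X_j,b)$ and $\pi(x)=P_{X_j}(x)\max_bz_j(x,b)/Z$.
By \eqref{eq:chain}, the left side of \eqref{eq:dual} equals
\begin{equation}\label{eq:gibbs}
\KL(Q_{X_j}\|\pi)+\KL\bigl(Q\,\|\,Q_{X_jB}\otimes T_j\bigr)+\E_Q\psi_j(X_j,B)-\log Z.
\end{equation}
The first three terms are nonnegative and can vanish together, so $Z\le1$.
At a minimizer $Q$ defining $I_j(a^*)$, the left side of \eqref{eq:dual} is $-\lambda_jM(a^*,Q)\le0$, so $Z=1$.
For any multipliers with $Z=1$ and $\E_PF_j=I_j(a^*)$, the same comparison forces $M(a^*,Q)=0$ and makes all terms of \eqref{eq:gibbs} vanish at $Q$.
Thus $Q_{X_j}=\pi$, $B\in\B_j(X_j)$, and $Q(\cdot\mid X_j,B)=T_j(\cdot\mid X_j,B)$.
In particular, $Q_{XY}$ is positive.

\emph{The sets $\B_j$.}
For fixed $x$, separating the two outcomes gives $z_j(x,b)=c_0e^{-\lambda_jb^2}+c_1e^{-\lambda_j(1-b)^2}$ with $c_0,c_1>0$.
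Put $b=\frac12+s$ and $h=\frac12\log(c_1/c_0)$.
Then $z_j$ is proportional to $e^{-\lambda_js^2}\cosh(h+\lambda_js)$, and
\[
T_j(Y=1\mid x,b)=\tfrac12\bigl(1+\tanh(h+\lambda_js)\bigr).
\]
By Lemma~\ref{lem:cw}, reflected if $h<0$, the set $\B_j(x)$ is a point or a pair $\{b,1-b\}$, and on it this probability equals $b$.

\emph{The leader's rule.}
Let $\K_j$ be the set of $j$-worlds of cost at most $I^*$, and let $\K$ be the convex hull of their union, which is compact.
By the definition of $I^*$, every rule $a$ has $\max_{Q\in\K}M(a,Q)\ge0$.
The margin is continuous, convex in $a$ and affine in $Q$.
The minimax theorem \citep{sion} therefore gives $\bar Q=\sum_jw_jQ_j$, with $Q_j\in\K_j$, such that $M(a,\bar Q)\ge0$ for all $a$.

On the other hand, $M(a^*,Q)\le0$ on each $\K_j$, since otherwise mixing in $Q^0$ would give $I_j(a^*)<I^*$.
So $M(a^*,Q_j)=0$ whenever $w_j>0$.
Each such $j$ is then a contender and $Q_j$ is pivotal.
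Moreover $a^*$ minimizes $M(\cdot,\bar Q)$, and $\bar Q_{X_1}$ is positive, so $a^*(x)=\bar Q(Y=1\mid X_1=x)$.
As $\bar Q$ was chosen without reference to $a^*$, the maximizer is unique.

\emph{Symmetry.}
It remains to make $F_j$ constant in the symmetric case.
Uniqueness gives $a^*(1-x)=1-a^*(x)$, so the flip $(x,y,b)\mapsto(\vect1-x,1-y,1-b)$ preserves both cost and margin.
Hence \eqref{eq:dual} also holds with $F_j(\vect1-x)$ in place of $F_j(x)$, and so with their average.
That average is the constant $\frac12\sum_i(f_{ji}(0)+f_{ji}(1))=I_j(a^*)$.
The argument following \eqref{eq:dual} applies to it unchanged.
\end{proof}

\section{Existence of Equilibria with Continuous Reports}\label{app:exist}

Let $n=2$ and $\R_m=[0,1]$.
Take $m$ large enough that no outcome vector has probability above $\frac12$ given all the signals.
By \citet[Proposition~5.1 and Corollary~5.2]{reny}, a constant-sum game with compact metric strategy spaces and bounded Borel payoffs has a mixed equilibrium if its mixed extension is \emph{payoff secure}.
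This means that at any profile, and for any $\epsilon>0$, each player has a strategy that earns at least her current payoff minus $\epsilon$ against all nearby strategies of her opponent.

The probability of winning strictly is lower semicontinuous in the opponent's strategy.
So it suffices to fix that strategy, a signal vector and a report $\vect r$, and to find perturbations of $\vect r$ whose strict win probability is, in the limit, at least the payoff of $\vect r$.
Existing strict wins survive in the limit, so only ties matter.

If some $r_t\in(0,1)$, move it by $\pm\delta$ with equal probability.
Each tie then becomes a strict win with probability $\frac12$.
If $\vect r$ is a vertex, move every coordinate inward by $\delta<2/m$.
This strictly lowers the loss at every outcome except $\vect r$, so it wins all ties except those in which the outcome and the opponent's report both equal $\vect r$.
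By the choice of $m$, those ties are no more likely than the ones in which the opponent reports $\vect r$ and the outcome differs from it.
The gain therefore covers the loss, and an equilibrium exists.

\end{document}
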